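\documentclass[a4paper,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb}
\usepackage[round]{natbib}
\usepackage[hmargin=27mm,vmargin=25mm]{geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\define}{\mathrel{{\mathop:}{=}}}
\newcommand{\G}{\mathcal G}
\newcommand{\V}{\mathcal V}
\newcommand{\K}{\mathcal K}
\newcommand{\E}{\mathbb E}
\newcommand{\sub}{2^{O(\sqrt{\log n})}}

\begin{document}

\title[Approximating Multiple-Pairs Interdiction]{Approximation Algorithms for the\\ Multiple-Pairs Shortest-Path Interdiction Problem\\ via Barrier Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Network interdiction, Multiple-pairs shortest paths, Wiener index, Critical edge detection, Budgeted multicut, Approximation algorithms}
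\subjclass[2020]{90C35, 90C27, 68W25}

\begin{abstract}
We study how well a leader who removes edges within a budget can maximize, in polynomial time, the sum of the distances of many origin-destination pairs. For undirected graphs with $n$ vertices, we obtain the approximation ratio $\sub=n^{o(1)}$ while exceeding the budget only by a factor $1+o(1)$. Lengths, costs, and pairs are arbitrary, so the result covers the all-pairs problem, whose objective is the Wiener index. The main tool is a polynomial list of trees that captures, for every feasible removal, which pairs become far apart. It reduces many pairs to a coverage problem and to single-pair problems. If the goal is to disconnect as many pairs as possible, we need no additional budget and obtain the ratio $O(\log^5 n)$. To our knowledge, this is the first polylogarithmic approximation for budgeted multicut that respects the budget. Directed graphs behave differently: there, the multiple-pairs problem is NP-hard to approximate within a polynomial factor, even if the budget may be exceeded by a small constant fraction.
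\end{abstract}

\maketitle

\section{Introduction}

Let $\G=(\V,\mathcal E)$ be a simple graph on $n$ vertices, undirected unless stated otherwise. Each edge~$e$ carries two positive integers, a length~$\ell_e$ and an interdiction cost~$c_e$. For $I\subseteq\mathcal E$, we write $c(I)$ for the total cost of~$I$ and $d^I$ for the distance in~$\G-I$. Given a set~$\K$ of ordered pairs of distinct vertices and a positive integer budget~$b$, the \emph{multiple-pairs shortest-path (MPSP) interdiction problem} asks for
\[
  \psi(b)\define\max\Bigl\{\sum_{(s,t)\in\K}d^I(s,t): I\subseteq\mathcal E,\ c(I)\le b\Bigr\}.
\]
A set with $c(I)\le b$ is called \emph{feasible}. With one pair, this is the problem of \citet{IW}. With all pairs, the leader maximizes the Wiener index of the remaining graph.

\citet{CFMST} study the directed version through a compact formulation in which a removed arc is lengthened by a penalty. They determine the smallest valid penalties and show experimentally that good penalties make instances with up to $100$ vertices tractable. They also observe that the covering decomposition of \citet{IW}, their fastest method for one pair, deteriorates as pairs are added, because a lower bound on a sum of distances is no longer one covering condition.

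In this paper, we ask whether many pairs are an obstacle for every efficient method. The obvious algorithm attacks each pair separately and keeps the best solution. It can lose a factor of order~$|\K|$ even if every single-pair problem is solved exactly. To do better, one has to find a large group of pairs that can be attacked together. One also has to pay almost exactly the optimal price for this group, since half of an interdiction may have no effect at all. We show that both tasks can be carried out in undirected graphs, and that this is impossible in directed graphs unless $\mathrm P=\mathrm{NP}$.

\subsection{Contribution and Outline}

We prove three results, which are stated formally in Section~\ref{sec:results}.
\begin{enumerate}
\item[(i)] In undirected graphs, an interdiction of cost $(1+o(1))b$ and value at least $\psi(b)/\sub$ can be computed in expected polynomial time, for every pair set. We know of no earlier algorithm with a subpolynomial ratio, even for all pairs. The relaxation of the penalty formulation cannot certify such a ratio, whichever valid penalties are used.
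\item[(ii)] If only the number of disconnected pairs counts, the budget can be met exactly and the ratio improves to $O(\log^5n)$. For this \emph{budgeted multicut problem}, the algorithm of \citet{EKLN} exceeds the budget by a polylogarithmic factor.
\item[(iii)] In directed graphs, there are constants $\varepsilon_0,\gamma>0$ such that the ratio $n^\gamma$ is NP-hard to achieve with budget $(1+\varepsilon_0)b$.
\end{enumerate}

Section~\ref{sec:literature} discusses earlier work, and Section~\ref{sec:statement} introduces a relaxation without penalties. Section~\ref{sec:rounding} shows how to round it. Section~\ref{sec:trees} constructs the barrier trees. Sections~\ref{sec:reduction}, \ref{sec:multicut}, and~\ref{sec:directed} prove (i), (ii), and~(iii), and Section~\ref{sec:conclusions} lists open questions.

\section{Related Literature}
\label{sec:literature}

Three lines of work are relevant: the interdiction of distances, cut problems with a budget, and tree decompositions.

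\subsection{Shortest-Path Interdiction and Critical Edge Detection}

For one pair, \citet{Khachiyan} prove that ratios below~$2$ are NP-hard to achieve. Under the unique games conjecture, \citet{Lee} excludes every constant ratio, also in undirected graphs and with a budget enlarged by any constant factor. Some growth of the ratio in~(i) is therefore to be expected. \citet{Baier} show that the path-covering relaxation of length-bounded cuts has a polynomial integrality gap. The literature on many pairs is mainly concerned with exact methods; see \citet{Veremyev}, \citet{Hooshmand}, and \citet{CFMST}. Our relaxation has pair variables and conditions on triples, like the formulation of \citet{Hooshmand}. It describes the distribution of each distance, in the manner of \citet{SA}, and not only its mean.

\subsection{Cut Problems with a Budget}

\citet{EKLN} give constant-factor approximations for budgeted multiway cut and budgeted $k$-cut. For budgeted multicut, they prove that the problem is at least as hard to approximate as sparsest cut, and they give a bicriteria algorithm. Solving the problem on a cut-approximating tree places the loss of the tree on the budget. We use the tree to select the pairs, so that its loss falls on the objective. The spreading constraints in Section~\ref{sec:multicut} are of the kind used for small-set expansion by \citet{Bansal}.

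\subsection{Tree Decompositions and Length Constraints}

\citet{Racke} approximates all cuts of a graph by a distribution of trees, which he derives from metric embeddings by duality. \citet{GHZ} obtain a counterpart for hop-constrained routing, using trees that cover only part of the vertices. We borrow both ideas. The cuts in the theory of length constraints are usually fractional length increases, because of the gap of \citet{Baier}; see, e.g., \citet{BHHT}. Our trees have to describe actual removals, which requires the rounding procedure of Section~\ref{sec:rounding}. That procedure combines the extension formula of \citet{McShane} with random shifts in the style of \citet{MPX}.

\section{Problem Statement and Formulations}
\label{sec:statement}

Logarithms written as $\log$ are binary. We assume that $n$ exceeds a suitable absolute constant, since smaller instances can be solved by enumeration. Throughout,
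\[
  \varepsilon\define2^{-\lceil\sqrt{\log n}\rceil},\qquad
  Z\define\varepsilon^{-2},\qquad
  \eta\define\frac1{4Z^3},\qquad
  L\define n^2 .
\]
Our algorithms always meet their guarantees and run in expected polynomial time. We describe them with continuous random variables, which it suffices to sample to polynomially many bits. We denote by $\partial S$ the set of edges with exactly one end in~$S$.

\subsection{Main Results}
\label{sec:results}

As in \citet{CFMST}, the value $\psi(b)$ is assumed to be finite. The first theorem contains a stronger statement about distance thresholds, which does not need this assumption.

\begin{theorem}
\label{thm:main}
There is a function $\Phi=\sub$ such that, for undirected graphs, each of the following tasks can be solved in expected polynomial time by a set~$I$ with $c(I)\le(1+\varepsilon)b$.
\begin{enumerate}
\item[(a)] Given $\Delta>0$, let $k$ be the largest number of pairs of~$\K$ that a feasible interdiction puts at distance at least~$\Delta$. Achieve $d^I(s,t)\ge\Delta/\Phi$ for at least $k/\Phi$ pairs of~$\K$.
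\item[(b)] Achieve $\sum_{(s,t)\in\K}d^I(s,t)\ge\psi(b)/\Phi$.
\end{enumerate}
\end{theorem}

\begin{theorem}
\label{thm:multicut}
Let $k$ be the largest number of pairs of~$\K$ that a feasible interdiction disconnects in an undirected graph. A set~$I$ with $c(I)\le b$ that disconnects $\Omega(k/\log^5n)$ pairs of~$\K$ can be computed in expected polynomial time. With nonnegative weights on the pairs, the ratio is $O(\log^6n)$.
\end{theorem}

\begin{theorem}
\label{thm:directed}
There are constants $\varepsilon_0,\gamma>0$ such that, given a directed instance and a number~$\Psi>0$, it is NP-hard to distinguish $\psi(b)\ge n^\gamma\Psi$ from $\psi((1+\varepsilon_0)b)\le\Psi$. This holds even if every removal of cost at most $(1+\varepsilon_0)b$ leaves the graph strongly connected.
\end{theorem}

\subsection{The Penalty Formulation}

In the relaxation of the penalty formulation, the leader chooses $x\in[0,1]^{\mathcal E}$ with $\sum_ec_ex_e\le b$, and edge~$e$ receives the length $\ell_e+M_ex_e$. The penalties~$M_e$ are valid if they reproduce the residual distances of the requested pairs for every binary~$x$ within the budget. The following example shows why we need another relaxation.

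\begin{example}
Let $b\ge2$ and join $b^2$ segments in series between the two ends of a single pair. Each segment has three parallel routes: an edge of length~$1$ and cost~$1$, a two-edge path of length $b+1$ that costs $b-1$ to destroy, and a two-edge path of length $b^2+1$ with prohibitive costs. For $C\ge1$, we have $\psi(Cb)\le(2C+1)b^2$. Destroying the first two routes of one segment is feasible, so every valid penalty of a first route is at least~$b^2$. Setting $x_e=1/b$ on all first routes then gives a distance larger than~$b^3$. Hence, the relaxation exceeds even $\psi(Cb)$ by a factor $\Omega(\sqrt n/C)$.
\end{example}

\subsection{A Relaxation Without Penalties}

From here to the end of Section~\ref{sec:trees}, lengths lie in $\{1,\dots,L\}$. In this subsection and in Section~\ref{sec:rounding}, we also allow rational costs and budgets and up to $n+2$ vertices.

A point of the polytope $\mathcal P(b)$ consists of a vector $x\in[0,1]^{\mathcal E}$ and, for every set of at most three vertices, a probability distribution on the pseudometrics on this set with values in $\{0,\dots,L\}$. The distributions must agree on common pairs. We write $D_{uv}$ for the random distance of $u$ and~$v$, and we require
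\begin{align*}
  &\Pr[D_{uv}>\ell_e]\le x_e\quad\text{for every edge }e=uv,\\
  &x_e=0\ \text{ if }c_e>b,\qquad x_e\ge n^{-3}\ \text{ if }c_e\le b,\\
  &\textstyle\sum_ec_ex_e\le(1+1/n)\,b.
\end{align*}
This is a linear system of polynomial size. Every feasible~$I$ gives a point of~$\mathcal P(b)$: take $D_{uv}=\min\{d^I(u,v),L\}$ with probability one, $x_e=1$ on~$I$, and the smallest allowed value of~$x_e$ elsewhere.

Fix a point of~$\mathcal P(b)$. For $0<W\le L$ and $0<\sigma\le1$, define
\[
  A_{W,\sigma}(u,v)\define\int_0^W\min\{\sigma,\Pr[D_{uv}>r]\}\,dr,
\]
i.e., the area under the tail function of~$D_{uv}$ inside a rectangle of width~$W$ and height~$\sigma$. A function~$f$ is \emph{$A_{W,\sigma}$-Lipschitz} if $|f(u)-f(v)|\le A_{W,\sigma}(u,v)$ on its domain.

The following proposition shows that, near any vertex, the area splits into a part that belongs to a narrower rectangle and a part that belongs to a lower one.

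\begin{proposition}
\label{prop:area}
The function $A_{W,\sigma}$ is a pseudometric, and every edge $e=uv$ satisfies
\begin{equation}
\label{eq:edge}
  A_{W,\sigma}(u,v)\le\sigma\ell_e+Wx_e .
\end{equation}
For every vertex~$z$, on the ball $\{v:A_{W,\sigma}(z,v)\le\sigma W/Z^2\}$ we have $A_{W,\sigma}(z,\cdot)=g_z+h_z$, where $g_z\define A_{W/Z,\sigma}(z,\cdot)$ is $A_{W/Z,\sigma}$-Lipschitz and $h_z$ is $A_{W,\sigma/Z}$-Lipschitz.
\end{proposition}
\begin{proof}
For a bounded random variable $Y\ge0$,
\[
  \int_0^\infty\min\{\sigma,\Pr[Y>r]\}\,dr=\min_{\tau\ge0}\bigl(\sigma\tau+\E(Y-\tau)^+\bigr).
\]
The right-hand side is monotone and subadditive in~$Y$. Applying it to $\min\{D_{uv},W\}$ on a triple gives the triangle inequality, and with it the claim on~$g_z$. For~\eqref{eq:edge}, bound the integrand by~$\sigma$ if $r<\ell_e$ and by~$x_e$ otherwise.

If $v$ lies in the ball, then $(W/Z)\min\{\sigma,\Pr[D_{zv}>W/Z]\}\le\sigma W/Z^2$, so that $\Pr[D_{zv}>W/Z]\le\sigma/Z$. Hence, $h_z(v)=\E(\min\{D_{zv},W\}-W/Z)^+$. For $u$ and $v$ in the ball, the distribution on $\{z,u,v\}$ gives
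\[
  h_z(v)-h_z(u)\le\E\bigl[\min\{D_{uv},W\}\cdot\mathbf 1\{D_{zv}>W/Z\}\bigr]\le A_{W,\sigma/Z}(u,v).\qedhere
\]
\end{proof}

We also use the following standard result on random partitions.

\begin{proposition}[\citealp{Bartal,CKR}]
\label{prop:partition}
There is a constant $C_0\ge1$ with the following property. Given a pseudometric on $n$ points and $\Delta>0$, one can sample in polynomial time a partition into cells of diameter at most~$\Delta$ such that each closed ball of any radius~$\rho$ meets more than one cell with probability at most $C_0(\rho/\Delta)\log n$.
\end{proposition}

\section{Rounding Distance Labels}
\label{sec:rounding}

By~\eqref{eq:edge}, an $A_{W,\sigma}$-Lipschitz function is a distance labeling that may violate its edge constraints slightly on many edges. To obtain an interdiction, we must concentrate these violations on few edges. To preserve the budget, we must also keep their expected size almost unchanged.

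\subsection{Concentrating the Violations}

The following proposition achieves both goals.

\begin{proposition}
\label{prop:rounding}
There are $\alpha,\beta=\sub$, both at least~$1$, with the following property. Fix a point of~$\mathcal P(b)$, let $U\subseteq\V$, and let $f\colon U\to\mathbb R$ be $A_{W,\sigma}$-Lipschitz. In expected polynomial time, one can sample $F\colon U\to\mathbb R$ such that $|F-f|\le\eta\sigma W$ always holds and, for every edge $e=uv$ inside~$U$, the excess
\[
  \xi_e\define\bigl(|F(u)-F(v)|-\alpha\sigma\ell_e\bigr)^+
\]
satisfies $\Pr[\xi_e>0]\le\beta x_e/\sigma$ and $\E\xi_e\le(1+\varepsilon/20)Wx_e$.
\end{proposition}
\begin{proof}
Call $\lceil\log_ZW\rceil^++\lceil\log_Z(\sigma n^3)\rceil^+$ the \emph{rank} of $(W,\sigma)$. It is at most the rank $i_0=O(\sqrt{\log n})$ of $(L,1)$. Set
\[
  \kappa\define\frac{e^{48\ln n/Z}}{1-1/n},\qquad
  \alpha_i\define4^{i+1},\qquad
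  \beta_i\define4Z^4\,16^i,\qquad
  \theta_i\define\bigl(\kappa(1+1/Z)^2\bigr)^i .
\]
Since $\kappa=1+O(\varepsilon^2\log n)$, we have $\kappa\le2$ and $\theta_{i_0}\le1+\varepsilon/20$. We prove by induction that, for rank at most $i\le i_0$, the distributional claims hold with $\alpha_i,\beta_i,\theta_i$ in place of $\alpha,\beta,1+\varepsilon/20$.

If $W\le1$ or $\sigma\le n^{-3}$, take $F=f$. In the first case, $|f(u)-f(v)|\le\sigma W\le\sigma\ell_e$, and there is no excess. In the second case, $\xi_e\le Wx_e$ by~\eqref{eq:edge}, and $x_e>0$ implies $x_e\ge\sigma$. Assume now that neither case applies, so that $(W/Z,\sigma)$ and $(W,\sigma/Z)$ have rank at most $i-1$. Write
\[
  A\define A_{W,\sigma},\qquad a\define\eta\sigma W,\qquad R\define\sigma W/Z^2=4Za .
\]

\emph{Local functions.} For $z\in U$, let $U_z\define\{v\in U:A(z,v)\le R\}$. Round the functions $g_z$ and~$h_z$ of Proposition~\ref{prop:area} on~$U_z$ by induction, and call the results $\tilde g_z$ and~$\tilde h_z$. Each has error at most~$a/Z$. With $p\define a/Z$, define the staircase function
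\[
  S(\tau)\define p\lfloor\tau/p\rfloor+\min\bigl\{p,\ Z(\tau-p\lfloor\tau/p\rfloor)\bigr\},
\]
and let $S_z(\tau)\define S(\tau+o_z)-o_z$, where $o_z$ is uniform in $[0,p]$. All random choices are independent. The function~$S_z$ is continuous and satisfies $|S_z(\tau)-\tau|\le p$. It has slope~$Z$ on one interval of length~$p/Z$ per period and is constant elsewhere. On~$U_z$, set
\[
  T_z\define f(z)+(1+1/Z)\bigl(\tilde g_z+S_z\circ\tilde h_z\bigr),\qquad
  \bar T_z\define f(z)+(1+1/Z)A(z,\cdot).
\]
The function $\bar T_z$ is deterministic, and
\begin{equation}
\label{eq:ideal}
  |T_z-\bar T_z|\le(1+1/Z)\,3a/Z\le4a/Z .
\end{equation}

Let $e=uv$ lie inside~$U_z$, and let $\xi'$ be the excess of~$\tilde h_z$ on~$e$. By induction, $\Pr[\xi'>0]\le Z\beta_{i-1}x_e/\sigma$ and $\E\xi'\le\theta_{i-1}Wx_e$. Divide the interval between $\tilde h_z(u)$ and $\tilde h_z(v)$ into a part of length at most $\alpha_{i-1}\sigma\ell_e/Z$ and a part of length~$\xi'$. Over the first part, $S_z$ increases by at most $\alpha_{i-1}\sigma\ell_e$. Given~$\tilde h_z$ with $\xi'>0$, its increase over the second part has mean~$\xi'$ and is positive with probability at most $\xi'/p+1/Z$. Overall, this increase is therefore positive with probability at most
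\[
  \theta_{i-1}Wx_e/p+\beta_{i-1}x_e/\sigma\le(8Z^4+\beta_{i-1})\,x_e/\sigma .
\]
The excess of~$\tilde g_z$ is positive with probability at most $\beta_{i-1}x_e/\sigma$ and has mean at most $\theta_{i-1}Wx_e/Z$. Since $\alpha_i\ge2(1+1/Z)\alpha_{i-1}$, the quantity $\zeta_z\define(|T_z(u)-T_z(v)|-\alpha_i\sigma\ell_e)^+$ satisfies
\begin{equation}
\label{eq:local}
  \Pr[\zeta_z>0]\le(2\beta_{i-1}+8Z^4)\,x_e/\sigma,\qquad
  \E\zeta_z\le(1+1/Z)^2\theta_{i-1}Wx_e .
\end{equation}

\emph{Gluing.} Let $\mu\define a/(6\ln n)$. Draw independent variables $\gamma_z$, $z\in U$, with the Gumbel distribution function $\exp(-e^{-\tau})$, and condition on $|\gamma_z|\le3\ln n$ for all~$z$. This event has probability at least $1-1/n$. Define
\[
  F(v)\define\min_{z:\,v\in U_z}\bigl(T_z(v)-\mu\gamma_z\bigr).
\]
Each term differs from $\bar T_z(v)$ by at most $4a/Z+a/2\le a$. Moreover, $\bar T_v(v)=f(v)$, and $\bar T_z(v)\ge f(v)+A(z,v)/Z$ because $f$ is $A$-Lipschitz. Hence, $|F-f|\le a$, and every minimizer~$z$ at~$v$ satisfies
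\begin{equation}
\label{eq:near}
  A(z,v)\le2Za=R/2 .
\end{equation}

\emph{Edges with $A(u,v)>R/2$.} Here, $2a\le A(u,v)/Z$, and thus
\[
  |F(u)-F(v)|\le(1+1/Z)(\sigma\ell_e+Wx_e).
\]
This gives $\xi_e\le(1+1/Z)Wx_e\le\theta_iWx_e$. If $\xi_e>0$, then $Wx_e>\sigma\ell_e$ because $\alpha_i\ge4$. In this case $2Wx_e>R/2$, so that $\beta_ix_e/\sigma\ge1$.

\emph{Edges with $A(u,v)\le R/2$.} By~\eqref{eq:near}, the set $C\define\{z:u,v\in U_z\}$ contains the minimizers at both ends. For $\lambda\in[0,1]$, let $z(\lambda)$ minimize
\[
  (1-\lambda)T_z(u)+\lambda T_z(v)-\mu\gamma_z
\]
over $z\in C$. The minimum is piecewise linear in~$\lambda$ and runs from $F(u)$ to~$F(v)$. Therefore,
\begin{equation}
\label{eq:envelope}
  \xi_e\le\int_0^1\zeta_{z(\lambda)}\,d\lambda,\qquad
  \xi_e\le\max\{\zeta_{z(0)},\zeta_{z(1)}\},
\end{equation}
where the second bound uses the minimizer at the end with the smaller value of~$F$.

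For fixed numbers~$t_z$ and unconditioned Gumbel variables, $t_z-\mu\gamma_z$ is minimal at~$z$ with probability proportional to $e^{-t_z/\mu}$. Let $\pi_z(\lambda)$ be these probabilities for $t_z=(1-\lambda)\bar T_z(u)+\lambda\bar T_z(v)$, $z\in C$. By~\eqref{eq:ideal}, passing from $\bar T$ to~$T$ multiplies each of them by at most $e^{8a/(Z\mu)}=e^{48\ln n/Z}$. Accounting for the conditioning, we obtain
\[
  \Pr\bigl[z(\lambda)=z\mid(T_{z'})_{z'\in U}\bigr]\le\kappa\,\pi_z(\lambda).
\]
The numbers $\pi_z(\lambda)$ are deterministic and sum to one. Thus, \eqref{eq:local} and~\eqref{eq:envelope} give $\E\xi_e\le\theta_iWx_e$ and
\[
  \Pr[\xi_e>0]\le2\kappa(2\beta_{i-1}+8Z^4)\,x_e/\sigma\le\beta_ix_e/\sigma .
\]
This completes the induction. We take $\alpha\define\alpha_{i_0}$ and $\beta\define\beta_{i_0}$.

\emph{Running time.} We do not expand the whole recursion. Each random choice is drawn when it is first needed and is then stored. By~\eqref{eq:ideal}, computing $F(v)$ requires $T_z(v)$ only if $\bar T_z(v)-\mu\gamma_z$ is within $8a/Z$ of the smallest such value. This happens exactly when $z$ is a minimizer after $\bar T_z(v)$ is lowered by $8a/Z$. By the formula above, the expected number of such~$z$ is at most $\kappa\le2$. Each of them causes two recursive evaluations at~$v$, whose randomness is independent of the present shifts. The input function of every call is computed directly from the point of~$\mathcal P(b)$. Hence, one value $F(v)$ needs at most $4^{i_0+1}$ calls in expectation, each of expected polynomial cost.
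\end{proof}

\subsection{A Single Pair}

Cutting the rounded labels along a thin random window gives an interdiction whose cost is almost that of the relaxation.

\begin{proposition}
\label{prop:single}
Suppose that a point of $\mathcal P(b)$ satisfies $\Pr[D_{st}\ge L/2]=1$. Then a set~$I$ with $c(I)\le(1+\varepsilon/2)b$ and $d^I(s,t)\ge L/(2\alpha\beta Z)$ can be computed in expected polynomial time.
\end{proposition}
\begin{proof}
Let $W\define L/2$ and round $f\define A_{W,1}(s,\cdot)$, which satisfies $f(s)=0$ and $f(t)=W$. Let $\omega\define W/(\beta Z)$ and draw $\tau$ uniformly from $[\eta W,(1-\eta)W-\omega]$. Put $e=uv$ into~$I$ if $\xi_e>0$, $\alpha\ell_e<\omega$, and the interval between $F(u)$ and $F(v)$ meets $[\tau,\tau+\omega]$.

Truncate the values of~$F$ to $[\tau,\tau+\omega]$. The result equals $\tau$ at~$s$ and $\tau+\omega$ at~$t$, and it changes by at most $\alpha\ell_e$ along every edge outside~$I$. Hence, $d^I(s,t)\ge\omega/\alpha$.

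Given~$F$, the values of~$\tau$ that put~$e$ into~$I$ have measure at most $(\xi_e+2\omega)\mathbf 1\{\xi_e>0\}$. Therefore,
\[
  \Pr[e\in I]\le\frac{(1+\varepsilon/20)W+2\omega\beta}{(1-2\eta)W-\omega}\,x_e
  \le\frac{1+\varepsilon/20+2/Z}{1-2/Z}\,x_e,
\]
and $\E\,c(I)\le(1+\varepsilon/4)b$. By Markov's inequality, $O(1/\varepsilon)$ trials suffice in expectation to obtain $c(I)\le(1+\varepsilon/2)b$.
\end{proof}

\section{Barrier Trees}
\label{sec:trees}

We consider rooted trees whose leaves are the vertices of~$\G$. We use the same symbol for a node~$Q$ and for the set of leaves below it, and we denote its parent by~$Q^+$. A node \emph{splits} two vertices if it contains exactly one of them, i.e., if the edge $QQ^+$ lies on the tree path between them.

\begin{definition}[Barrier tree]
A \emph{barrier tree of thickness}~$\Theta$ is such a tree~$T$ together with a set $\V_T\subseteq\V$ of \emph{padded} vertices and a representative $r(Q)\in\V$ for each node, where every leaf represents itself. Each non-root node has a \emph{price} $p(Q)\ge0$. If $p(Q)\le b$, the node is \emph{cheap} and has a \emph{barrier} $B(Q)\subseteq\mathcal E$ with $c(B(Q))\le p(Q)$ such that $d^{B(Q)}(u,v)\ge\Theta$ whenever $Q$ splits two padded vertices $u$ and~$v$.
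\end{definition}

Let $H\define\lceil\log n\rceil+1$ and $W\define L/(8(H+2))$. A set~$I$ \emph{breaks} a non-root node~$Q$ if $d^I(r(Q),r(Q^+))\ge W$. In a tree of height $H+2$, the triangle inequality gives
\begin{equation}
\label{eq:unbroken}
  d^I(u,v)\le L/4\quad\text{if no node broken by $I$ splits $u$ and $v$.}
\end{equation}
Thus, an interdiction can only move a pair far apart by breaking a node that splits it. The following proposition bounds the price of the nodes that it can break. It does not depend on the pair set.

\begin{proposition}
\label{prop:trees}
There is an integer $K=\sub$ such that one can compute, in expected polynomial time, a list of barrier trees of height $H+2$ and thickness $L/\sub$ with the following property. For every feasible~$I$, the list contains a batch of $H$ trees such that
\begin{enumerate}
\item[(a)] any two vertices are both padded in some tree of the batch, and
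\item[(b)] in each tree of the batch, the nodes broken by~$I$ have total price at most~$Kb$.
\end{enumerate}
\end{proposition}
\begin{proof}
We first construct a batch for one point of~$\mathcal P(b)$, and then pass to all feasible interdictions.

\emph{The tree.} For $j=0,\dots,H$, let $\sigma_j\define2^{-j}$ and
\[
  N_j(u,v)\define\frac{A_{W,\sigma_j}(u,v)}{\sigma_jW}
  =\frac1W\int_0^W\min\Bigl\{1,\frac{\Pr[D_{uv}>r]}{\sigma_j}\Bigr\}\,dr .
\]
These pseudometrics are nondecreasing in~$j$, and
\begin{equation}
\label{eq:tail}
  N_j(u,v)\le1/2\quad\Longrightarrow\quad\Pr[D_{uv}\ge W]<\sigma_j .
\end{equation}
For each~$j$, draw a partition with cells of $N_j$-diameter at most~$1/2$ by Proposition~\ref{prop:partition}. Below the root~$\V$, the nodes of level~$j$ are the cells of the common refinement of the partitions $0,\dots,j$. The leaves are attached below level~$H$. Each node is represented by one of its vertices.

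Let $\rho\define1/(16C_0(H+1)\log n)$. A vertex is padded if, for every~$j$, its $N_j$-ball of radius~$\rho$ lies in one cell of partition~$j$. This has probability at least~$7/8$. By monotonicity in~$j$, a padded vertex in a node~$Q$ of level~$j$ has $N_j$-distance larger than~$\rho$ from every vertex outside~$Q$.

\emph{The barriers.} Leaves receive the price~$2b$ and need no barrier. Other nodes without a padded vertex receive price zero and the empty barrier. For the remaining nodes of level~$j$, round the function $f\define A_{W,\sigma_j}(\cdot,\V_T)$ once by Proposition~\ref{prop:rounding}, and define
\[
  X_Q\define\{v:N_j(v,Q\cap\V_T)\le\rho/4\}.
\]
These sets are disjoint within the level. Let $B(Q)$ consist of the edges with an end in~$X_Q$ for which $\xi_e>0$ or $x_e\ge\sigma_j\rho/8$, and set $p(Q)\define c(B(Q))$.

Consider a path in $\G-B(Q)$ from a padded vertex in~$Q$ to a padded vertex outside~$Q$, and let $e=uv$ be its first edge leaving~$X_Q$. If $N_j(u,v)\ge\rho/4$, then \eqref{eq:edge} gives $\ell_e\ge\rho W/8$. Otherwise, the $N_j$-distance from~$v$ to $Q\cap\V_T$ lies between $\rho/4$ and~$\rho/2$. All other padded vertices are then at distance at least $\rho/2$ from~$v$, so that $f(v)\ge\sigma_jW\rho/4$. Since $f$ vanishes at the start of the path, $F$ increases by at least $\sigma_jW(\rho/4-2\eta)\ge\sigma_jW\rho/8$ on the way to~$v$. No edge on the way has a positive excess. In both cases, the path has length at least $\Theta\define\rho W/(8\alpha)$.

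\emph{The prices.} Every edge belongs to at most two barriers per level. Hence, the expected total price of level~$j$ is at most
\[
  2\sum_ec_e\,(\beta+8/\rho)\,x_e/\sigma_j\le4(\beta+8/\rho)\,b/\sigma_j .
\]
Define the \emph{load} of the tree as
\[
  \sum_Qp(Q)\Pr[D_{r(Q)r(Q^+)}\ge W].
\]
By~\eqref{eq:tail}, the probability is at most $2\sigma_j$ for a node of level $j\ge1$, and this bound is trivial for $j=0$. For a leaf, it is at most $\sigma_H\le1/(2n)$. The expected load is therefore at most $K_0b$, where $K_0\define8(H+1)(\beta+8/\rho)+1$.

Draw $H$ independent trees. Property~(a) fails with probability at most $n^24^{-H}\le1/4$, and the total load exceeds $2HK_0b$ with probability at most~$1/2$. We repeat until neither event occurs.

\emph{All interdictions.} Let $K\define\lceil4HK_0\rceil$. For a fixed batch, the total load is a linear function of the variables of~$\mathcal P(b)$ with coefficients of polynomial encoding length. Run the ellipsoid method with the following oracle. At a point outside~$\mathcal P(b)$, return a violated constraint of~$\mathcal P(b)$. At a point of~$\mathcal P(b)$, construct a batch as above and return the violated inequality stating that its total load is at least~$Kb$.

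The oracle accepts no point. Thus, the method stops after polynomially many calls, and the returned inequalities have no common solution \citep[Chapter~6]{GLS}. The list consists of all batches generated. The point of~$\mathcal P(b)$ given by a feasible~$I$ violates the inequality of some batch. At this point, the load of a tree is the total price of the nodes broken by~$I$, which proves~(b).
\end{proof}

\section{From Many Pairs to a Single Pair}
\label{sec:reduction}

Buying all broken nodes would exceed the budget by a factor of up to~$K$. We avoid this by treating cheap and expensive nodes differently. A fraction of the cheap ones is affordable. The expensive ones are few, and they identify a large group of pairs that the optimal interdiction treats almost like one pair.

\subsection{Selecting the Pairs}

Order the leaves of a tree by a depth-first search, so that every node is an interval. The following proposition is purely combinatorial.

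\begin{proposition}
\label{prop:selection}
Let $T$ be a tree with prices, in which some non-root nodes of total price at most $Kb$ are called broken, where $K\ge1$. Let $\K^*\subseteq\K_T$ be sets of ordered pairs such that each of the $k\ge1$ pairs of~$\K^*$ is split by a broken node. For every $\delta\in(0,1]$, at least one of the following holds.
\begin{enumerate}
\item[(a)] Some family of nodes of total price at most~$b$ splits at least $\delta k/(2(2K+1)^3)$ pairs of~$\K_T$.
\item[(b)] There are disjoint intervals $J_1,J_2$ and a pair $(s_0,t_0)\in\K^*$ such that $\K'\define\K_T\cap(J_1\times J_2)$ has $q\ge k/(2(2K+1)^2)$ elements, and all but at most $\delta q$ of them are regular. Here, $(s,t)$ is \emph{regular} if no broken node splits $s$ and~$s_0$, and no broken node splits $t$ and~$t_0$.
\end{enumerate}
\end{proposition}
\begin{proof}
Call a pair of~$\K_T$ \emph{clean} if no cheap broken node splits it. Pack the cheap broken nodes one by one into groups of price at most~$b$, opening a new group when the next node does not fit. Two consecutive groups together cost more than~$b$, so there are at most $2K+1$ groups. If at least $\delta k/(2(2K+1)^2)$ pairs are not clean, one group satisfies~(a).

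Otherwise, at least $k/2$ pairs of~$\K^*$ are clean. Fewer than $K$ broken nodes are not cheap. Their boundaries divide the leaf order into at most $2K+1$ intervals, and the vertices of one interval belong to the same such nodes. For two of these intervals, $J_1\times J_2$ contains at least $k/(2(2K+1)^2)$ clean pairs of~$\K^*$. Let $(s_0,t_0)$ be one of them. It is split by a broken node that is not cheap, so that $J_1\ne J_2$. The bound on~$q$ follows, and at most $\delta q$ pairs of~$\K'$ are not clean.

Let $(s,t)\in\K'$ be clean. Its tree path passes the nodes that contain~$s$ but not~$t$ in increasing order, followed by the nodes that contain~$t$ but not~$s$ in decreasing order. The broken nodes in these two chains are not cheap, so they depend only on $J_1$ and~$J_2$. Consequently, the paths of $(s,t)$ and $(s_0,t_0)$ traverse the same nonempty sequence of edges $QQ^+$ with $Q$ broken, in the same directions. Their initial parts join $s$ and~$s_0$ to the same tree node without using such an edge. Their final parts do the same for $t$ and~$t_0$. Thus, $(s,t)$ is regular.
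\end{proof}

In case~(a), the budgeted maximum coverage algorithm of \citet{KMN} finds in polynomial time a family of price at most~$b$ that splits at least a fraction $1-1/e$ of the maximum number of pairs. In case~(b), the intervals can be found by trying all $O(n^4)$ choices. Neither step requires knowing the broken nodes.

\subsection{The Algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For~(a), assume $k\ge1$ and replace each length by $\min\{L,\lceil\ell_eL/\Delta\rceil\}$. Distances of at least~$\Delta$ become at least~$L$. Conversely, a new distance~$d$ implies an original distance of at least $(d-n)\Delta/L$. Since $L=n^2$, it suffices to put $k/\sub$ pairs at new distance at least $L/\sub$. From now on, distances refer to the new lengths.

Compute the list of Proposition~\ref{prop:trees} and set $\delta\define\varepsilon/24$. For each tree~$T$, let $\K_T$ consist of the pairs of~$\K$ whose two ends are padded. We generate two kinds of candidates.

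\emph{Coverage candidates.} Run the coverage algorithm on~$\K_T$ and remove the barriers of the chosen nodes. This costs at most~$b$ and puts every pair of~$\K_T$ split by a chosen node at distance at least~$\Theta$.

\emph{Single-pair candidates.} For all disjoint intervals $J_1,J_2$, let $\K'=\K_T\cap(J_1\times J_2)$ and $q=|\K'|$, and suppose that $q\ge1$. Add two vertices $s^*$ and~$t^*$. Join $s^*$ to every origin of~$\K'$ by an edge of length~$1$, whose cost is $4b/q$ times the number of pairs of~$\K'$ with this origin. Join $t^*$ to the destinations in the same way. In this graph, test whether $\mathcal P((1+\varepsilon/3)b)$ has a point with $\Pr[D_{s^*t^*}\ge L/2]=1$. If so, Proposition~\ref{prop:single} returns a set of cost at most
\[
  (1+\varepsilon/2)(1+\varepsilon/3)\,b\le(1+\varepsilon)b\le2b .
\]
The candidate consists of the original edges in this set. By the cost bound, at most $q/2$ pairs lose one of their two new edges. Every other pair of~$\K'$ is at distance at least $L/(2\alpha\beta Z)-2$.

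We return the candidate that puts the most pairs at distance at least $\min\{\Theta,L/(2\alpha\beta Z)-2\}$.

To analyze it, let $I^*$ be a feasible interdiction that puts at least $k$ pairs at distance at least~$L$. In some tree of its batch, a set~$\K^*$ of at least $k/H$ of these pairs lies in~$\K_T$. By~\eqref{eq:unbroken}, each of them is split by a node broken by~$I^*$. Apply Proposition~\ref{prop:selection}. In case~(a), the coverage candidate serves $\Omega(\delta k/(HK^3))$ pairs.

In case~(b), remove $I^*$ together with the new edges at those origins and destinations that belong to no regular pair. The cost is at most
\[
  b+2\,\delta q\cdot4b/q=(1+\varepsilon/3)\,b .
\]
By~\eqref{eq:unbroken}, the remaining neighbors of~$s^*$ are within $L/4$ of~$s_0$ in $\G-I^*$, and those of~$t^*$ are within $L/4$ of~$t_0$. Since $d^{I^*}(s_0,t_0)\ge L$, the distance from $s^*$ to~$t^*$ is at least~$L/2$. Hence, the test succeeds, and the candidate serves at least $q/2=\Omega(k/(HK^2))$ pairs. This proves~(a).

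For~(b), let $d_1\ge d_2\ge\cdots$ be the original distances of the pairs under an optimal interdiction. Some index~$k$ satisfies
\begin{equation}
\label{eq:harmonic}
  k\,d_k\ge\frac{\sum_jd_j}{1+\ln|\K|},
\end{equation}
because $d_j\le(\max_kk\,d_k)/j$ for every~$j$. Apply~(a) with every power of two $1\le\Delta\le\sum_e\ell_e$ and return the best result. One of these values lies in $(d_k/2,d_k]$, so only a further factor $O(\log n)$ is lost.
\end{proof}

\section{Disconnecting Pairs Within the Budget}
\label{sec:multicut}

For connectivity, the single-pair problem is a minimum-cut problem and can be solved exactly. The construction above would still exceed the budget, since it pays for the pairs that are not regular. The following proposition removes this payment. Its proof shows that, if these pairs prevent us from finding an affordable cut, then many origins or many destinations lie in small sets that are cheap to cut off.

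Set $\Lambda\define\lceil\log(2n^2)\rceil$, $\Gamma\define64C_0\log n$, and $\delta\define1/(32\Lambda\Gamma)$.

\begin{proposition}
\label{prop:exact}
Let $(s_1,t_1),\dots,(s_q,t_q)$ be distinct pairs. Suppose that some set $S^*\subseteq\V$ with $c(\partial S^*)\le b$ satisfies $s_i\in S^*$ and $t_i\notin S^*$ for all but at most $\delta q$ indices~$i$. Then a set of cost at most~$b$ that disconnects $\Omega(q/\log^2n)$ of the pairs can be computed in expected polynomial time.
\end{proposition}
\begin{proof}
Consider the linear system in a function $h\colon\V\to[0,1]$ and a pseudometric~$D$ on~$\V$ given by
\begin{align}
  &|h(u)-h(v)|\le D(u,v)\le\min\{h(u)+h(v),\,2-h(u)-h(v)\},&&u,v\in\V,\label{eq:lp1}\\
  &\textstyle\sum_{e=uv}c_eD(u,v)\le b,\label{eq:lp2}\\
  &\textstyle\sum_ih(s_i)\le\delta q,\label{eq:lp3}\\
  &\textstyle\sum_j\bigl(h(s_i)+h(s_j)-D(s_i,s_j)\bigr)\le2\delta q\,h(s_i),&&i=1,\dots,q,\label{eq:lp4}
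\end{align}
together with the copies of \eqref{eq:lp3} and~\eqref{eq:lp4} in which origins are replaced by destinations and $h$ by $1-h$. The indicator function~$h$ of $\V\setminus S^*$ with $D(u,v)=|h(u)-h(v)|$ is a solution. Indeed, a summand in~\eqref{eq:lp4} then equals~$2$ if both origins lie outside~$S^*$, and~$0$ otherwise.

\emph{Choosing a solution.} For each~$i$, maximize $h(s_i)+1-h(t_i)$ over the system. If the maximum is below~$1$, then $s_i\in S^*$ and $t_i\notin S^*$. If this holds for at least $q/2$ indices, a minimum cut between their origins and their destinations costs at most~$b$, and we return it.

Otherwise, let $(h,D)$ be the average of the $q$ maximizers, and let $m_i\define\max\{h(s_i),1-h(t_i)\}$. Then $m_i\ge1/(2q)$ for more than $q/2$ indices. By~\eqref{eq:lp3} and its copy, at most $32\delta q\le q/4$ indices have $m_i>1/16$. The range $[1/(2q),1/16]$ is covered by at most $\Lambda$ intervals $[\theta,2\theta]$ with $\theta\le1/16$. By the symmetry between origins and destinations, we may thus assume that, for one such~$\theta$, there is a set~$Y$ of at least $q/(8\Lambda)$ indices with
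\[
  \theta\le h(s_i)\le2\theta,\qquad h(t_i)\ge1-2\theta,\qquad i\in Y .
\]

\emph{Threshold cuts.} For $4\theta\le\tau\le1-4\theta$, the cut $\partial\{v:h(v)\le\tau\}$ disconnects all pairs of~$Y$. If one of these cuts costs at most~$b$, we return it. Otherwise, let $\bar h$ be the truncation of~$h$ to $[4\theta,1-4\theta]$. Integrating over~$\tau$ gives $\sum_{e=uv}c_e|\bar h(u)-\bar h(v)|\ge(1-8\theta)b$. By \eqref{eq:lp1} and~\eqref{eq:lp2}, the numbers $y_e\define D(u,v)-|\bar h(u)-\bar h(v)|$ are nonnegative and satisfy
\begin{equation}
\label{eq:residual}
  \textstyle\sum_ec_ey_e\le8\theta b .
\end{equation}
Moreover,
\begin{equation}
\label{eq:low}
  y_e\ge\min\{D(u,v),\theta\}\quad\text{for every edge $e=uv$ with $h(u)\le3\theta$.}
\end{equation}
If $h(v)\le4\theta$, this holds because $y_e=D(u,v)$. Otherwise, $y_e\ge(h(v)-h(u))-(h(v)-4\theta)\ge\theta$.

\emph{Small sets.} Draw a partition with cells of $D$-diameter at most $\theta/2$ by Proposition~\ref{prop:partition}, and keep the cells that contain an origin~$s_i$ with $i\in Y$. Their vertices have $h\le3\theta$, so they contain no destination~$t_j$ with $j\in Y$. By~\eqref{eq:low}, an edge~$e$ lies on the boundary of a kept cell with probability at most $2C_0(y_e/\theta)\log n$. It lies on at most two boundaries. By~\eqref{eq:residual}, the boundary costs of the kept cells sum to at most $\Gamma b/2$ in expectation. We repeat until the sum is at most~$\Gamma b$.

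If $i,j\in Y$ have their origins in the same cell, the $j$th summand in~\eqref{eq:lp4} is at least $h(s_i)>0$. All summands are nonnegative by~\eqref{eq:lp1}. Hence, a cell contains the origins of at most $2\delta q$ pairs of~$Y$. Fewer than $\Gamma$ kept cells have a boundary of cost larger than~$b$, and they account for at most $2\delta q\Gamma\le|Y|/2$ pairs. Pack the other kept cells into at most $2\Gamma+1$ groups of total boundary cost at most~$b$, as in Proposition~\ref{prop:selection}. Removing the boundaries of the best group disconnects at least $|Y|/(2(2\Gamma+1))=\Omega(q/\log^2n)$ pairs.
\end{proof}

We now combine Propositions~\ref{prop:selection} and~\ref{prop:exact} with the following theorem of \citet{Racke}. For a connected graph, one can compute in polynomial time a probability distribution on polynomially many trees with leaf set~$\V$. Each node~$Q$ has a representative~$r(Q)$, with leaves representing themselves, and each non-root node has a path~$P_Q$ in~$\G$ from $r(Q)$ to~$r(Q^+)$, such that
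\begin{equation}
\label{eq:racke}
  \E\sum_{Q:\,e\in P_Q}c(\partial Q)\le K c_e\quad\text{for every edge $e$,}\qquad K=O(\log n).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:multicut}]
We may assume that $k\ge1$ and that $\G$ is connected. Otherwise, join the components by new edges of total cost~$1/2$ and add~$1/2$ to the budget. Since the original costs are integers, this gives an equivalent instance.

In each tree of \citet{Racke}, give a node~$Q$ the price $c(\partial Q)$. Run the coverage algorithm on~$\K$ and remove the sets $\partial Q$ of the chosen nodes. In addition, for all disjoint intervals $J_1,J_2$, run the algorithm of Proposition~\ref{prop:exact} on $\K\cap(J_1\times J_2)$. We discard a run if its linear system is infeasible or its initial minimum cut costs more than~$b$; the later steps do not use~$S^*$. We return the best set found.

Let $I^*$ be optimal, let $\K^*$ be the pairs it disconnects, and call $Q$ broken if $P_Q$ meets~$I^*$. Summing~\eqref{eq:racke} over $e\in I^*$ shows that, in some tree, the broken nodes have total price at most~$Kb$. Two vertices split by no broken node are connected in $\G-I^*$. Thus, Proposition~\ref{prop:selection} applies with $\K_T=\K$.

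In case~(a), the coverage algorithm disconnects $\Omega(\delta k/K^3)=\Omega(k/\log^5n)$ pairs. In case~(b), let $S^*$ be the component of~$s_0$ in $\G-I^*$. It contains the origin of every regular pair and the destination of none, and $\partial S^*\subseteq I^*$. Proposition~\ref{prop:exact} then disconnects $\Omega(k/(K^2\log^2n))$ pairs.

With weights, apply the algorithm, for each occurring weight, to the pairs of at least this weight. By the argument of~\eqref{eq:harmonic}, the best result loses only a further factor $O(\log n)$.
\end{proof}

\section{Directed Graphs}
\label{sec:directed}

In a directed graph, a pair can require the removal of its own list of arcs without creating paths for other pairs. This allows us to encode the derandomized graph products of \citet{AFWZ}. We use two known facts.

First, there are rational constants $0<a'<a<1$ such that it is NP-hard to distinguish graphs on $\nu$ vertices with an independent set of size at least~$a\nu$ from those in which every independent set has size at most~$a'\nu$; see, e.g., \citet{DS}.

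Second, for every $\lambda>0$, one can construct in polynomial time a regular multigraph of constant degree on $\nu$ vertices with the following property. If a vertex set has density $u>6\lambda$, the fraction of the walks of $j$ steps that stay in this set lies between $u(u-2\lambda)^j$ and $u(u+2\lambda)^j$ \citep{AFWZ,HLW}.

\begin{proof}[Proof of Theorem~\ref{thm:directed}]
Let $\mathcal H$ be an instance of the first problem on $\{1,\dots,\nu\}$, with $\nu$ large. Set $g\define a-a'$, $\varepsilon_0\define g/4$, $\lambda\define\min\{g/8,a'/7\}$, and $j\define\lceil\log\nu\rceil$. The multigraph has $N=\nu^{O(1)}$ walks of $j$ steps. Let $\phi\define(a-g/2)^j$ and $M\define\lceil2/\phi\rceil$.

Create vertices $s$, $t$, and $v_1,\dots,v_\nu$, with the arcs $(s,v_i)$ and $(v_i,t)$ of cost~$1$. The budget is $b\define\nu$, and all other arcs have cost~$2\nu$. For each walk~$w$, create a requested pair $(s_w,t_w)$ and add
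\begin{itemize}
\item the arcs $(s_w,s)$ and $(t,t_w)$,
\item the arc $(v_i,t_w)$ for each $i$ on~$w$, and
\item the arc $(s_w,v_i)$ for each $i$ that is adjacent in~$\mathcal H$ to a vertex of~$w$.
\end{itemize}
All arcs so far have length~$1$. Finally, join one further vertex to all others by arcs of length~$M$ in both directions. These arcs keep the graph strongly connected and all distances at most~$2M$.

Suppose that $U$ is an independent set with $|U|\ge a\nu$. Remove $(s,v_i)$ for $i\in U$ and $(v_i,t)$ for $i\notin U$, at cost~$b$. Let $w$ stay in~$U$. By arcs of length~$1$, the origin $s_w$ reaches a vertex~$v_i$ only if $i\notin U$, and such a vertex has no remaining arc to $t$ or~$t_w$. The pair is therefore at distance~$2M$, and
\[
  \psi(b)\ge2MN\,a\,(a-g/4)^j .
\]

Suppose now that every independent set has size at most $a'\nu$, and let $c(I)\le(1+\varepsilon_0)\nu$. Let $U$ be the set of vertices on the walks~$w$ with $d^I(s_w,t_w)>4$. If $U\ne\emptyset$, then $I$ contains one of the two arcs $(s,v_i)$ and $(v_i,t)$ for every~$i$. It thus contains both for at most $\varepsilon_0\nu$ indices. For $i\in U$, the arc $(s,v_i)$ belongs to~$I$, and so does $(v_{i'},t)$ for every neighbor~$i'$ of~$i$. Hence, every vertex of~$U$ with a neighbor in~$U$ is among those indices, and $|U|\le(a'+g/4)\nu$.

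After enlarging~$U$ to density at least~$a'$ if necessary, we see that at most a fraction $(a'+g/2)^j=\phi$ of the walks stay in~$U$. Consequently,
\[
  \psi((1+\varepsilon_0)b)\le2MN\phi+4N\le4MN\phi=:\Psi .
\]
The two bounds differ by the factor $\frac a2\bigl(\frac{a-g/4}{a-g/2}\bigr)^j=\nu^{\Omega(1)}$, and the instance has $n=\nu^{O(1)}$ vertices.
\end{proof}

\section{Conclusions and Future Work}
\label{sec:conclusions}

In undirected graphs, the number of pairs is not a polynomial obstacle to approximating shortest-path interdiction. Either many pairs can be moved apart by precomputed cheap barriers, or a large group of them, which can be found by enumeration, behaves like one pair. This gives a subpolynomial ratio with a vanishing budget excess for arbitrary lengths, and a polylogarithmic ratio without any excess for connectivity. In directed graphs, general pair sets are polynomially hard.

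Several questions remain. We do not know whether the budget excess in Theorem~\ref{thm:main} can be removed, or whether its ratio can be made polylogarithmic. Theorem~\ref{thm:directed} uses a proper subset of the pairs and does not settle the directed all-pairs problem. Finally, our guarantees are asymptotic, and the relaxation has $O(n^9)$ variables. It would be useful to know whether inequalities derived from it can strengthen the penalty formulation in practice.

\begin{thebibliography}{99}

\bibitem[Alon et~al.(1995)]{AFWZ}
Alon, N., U. Feige, A. Wigderson, and D. Zuckerman (1995). Derandomized graph products. \emph{Computational Complexity} 5, 60--75.

\bibitem[Baier et~al.(2010)]{Baier}
Baier, G., T. Erlebach, A. Hall, E. K\"ohler, P. Kolman, O. Pangr\'ac, H. Schilling, and M. Skutella (2010). Length-bounded cuts and flows. \emph{ACM Transactions on Algorithms} 7(1), Article 4.

\bibitem[Bansal et~al.(2014)]{Bansal}
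Bansal, N., U. Feige, R. Krauthgamer, K. Makarychev, V. Nagarajan, J. Naor, and R. Schwartz (2014). Min-max graph partitioning and small set expansion. \emph{SIAM Journal on Computing} 43(2), 872--904.

\bibitem[Bartal(1996)]{Bartal}
Bartal, Y. (1996). Probabilistic approximation of metric spaces and its algorithmic applications. \emph{Proceedings of FOCS}, 184--193.

\bibitem[Bodwin et~al.(2025)]{BHHT}
Bodwin, G., B. Haeupler, D. E. Hershkowitz, and Z. Tan (2025). Simple length-constrained expander decompositions. arXiv:2510.10227.

\bibitem[C\u{a}linescu et~al.(2005)]{CKR}
C\u{a}linescu, G., H. Karloff, and Y. Rabani (2005). Approximation algorithms for the 0-extension problem. \emph{SIAM Journal on Computing} 34(2), 358--372.

\bibitem[Croella et~al.(2026)]{CFMST}
Croella, A. L., F. Furini, S. Martin, M. Schmidt, and J. Th\"urauf (2026). An effective MILP formulation for the multiple-pairs shortest-path interdiction problem via strengthened penalties. arXiv:2611.41461.

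\bibitem[Dinur and Safra(2005)]{DS}
Dinur, I. and S. Safra (2005). On the hardness of approximating minimum vertex cover. \emph{Annals of Mathematics} 162(1), 439--485.

\bibitem[Engelberg et~al.(2007)]{EKLN}
Engelberg, R., J. K\"onemann, S. Leonardi, and J. Naor (2007). Cut problems in graphs with a budget constraint. \emph{Journal of Discrete Algorithms} 5(2), 262--279.

\bibitem[Ghaffari et~al.(2021)]{GHZ}
Ghaffari, M., B. Haeupler, and G. Zuzic (2021). Hop-constrained oblivious routing. \emph{Proceedings of STOC}. arXiv:2011.10446.

\bibitem[Gr\"otschel et~al.(1988)]{GLS}
Gr\"otschel, M., L. Lov\'asz, and A. Schrijver (1988). \emph{Geometric Algorithms and Combinatorial Optimization}. Springer.

\bibitem[Hoory et~al.(2006)]{HLW}
Hoory, S., N. Linial, and A. Wigderson (2006). Expander graphs and their applications. \emph{Bulletin of the American Mathematical Society} 43(4), 439--561.

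\bibitem[Hooshmand et~al.(2020)]{Hooshmand}
Hooshmand, F., F. Mirarabrazi, and S. A. MirHassani (2020). Efficient Benders decomposition for distance-based critical node detection problem. \emph{Omega} 93, 102037.

\bibitem[Israeli and Wood(2002)]{IW}
Israeli, E. and R. K. Wood (2002). Shortest-path network interdiction. \emph{Networks} 40(2), 97--111.

\bibitem[Khachiyan et~al.(2008)]{Khachiyan}
Khachiyan, L., E. Boros, K. Borys, K. Elbassioni, V. Gurvich, G. Rudolf, and J. Zhao (2008). On short paths interdiction problems: Total and node-wise limited interdiction. \emph{Theory of Computing Systems} 43(2), 204--233.

\bibitem[Khuller et~al.(1999)]{KMN}
Khuller, S., A. Moss, and J. Naor (1999). The budgeted maximum coverage problem. \emph{Information Processing Letters} 70(1), 39--45.

\bibitem[Lee(2017)]{Lee}
Lee, E. (2017). Improved hardness for cut, interdiction, and firefighter problems. \emph{Proceedings of ICALP}. arXiv:1607.05133.

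\bibitem[McShane(1934)]{McShane}
McShane, E. J. (1934). Extension of range of functions. \emph{Bulletin of the American Mathematical Society} 40(12), 837--842.

\bibitem[Miller et~al.(2013)]{MPX}
Miller, G. L., R. Peng, and S. C. Xu (2013). Parallel graph decompositions using random shifts. \emph{Proceedings of SPAA}, 196--203.

\bibitem[R\"acke(2008)]{Racke}
R\"acke, H. (2008). Optimal hierarchical decompositions for congestion minimization in networks. \emph{Proceedings of STOC}, 255--264.

\bibitem[Sherali and Adams(1990)]{SA}
Sherali, H. D. and W. P. Adams (1990). A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. \emph{SIAM Journal on Discrete Mathematics} 3(3), 411--430.

\bibitem[Veremyev et~al.(2015)]{Veremyev}
Veremyev, A., O. A. Prokopyev, and E. L. Pasiliao (2015). Critical nodes for distance-based connectivity and related problems in graphs. \emph{Networks} 66(3), 170--195.

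\end{thebibliography}

\end{document}
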